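# A SHORT PROOF OF DERMAN'S THEOREM ON FINITE SEQUENTIAL CONTROL PROCESSES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A system moves among the states $0,\dots,L$ under the influence of decisions labelled $1,\dots,K$. Write $Y_t$ for the state and $\Delta_t$ for the decision at time $t=0,1,\dots$. The law of motion is given by fixed transition probabilities,

$$P(Y_{t+1}=l\mid Y_0,\Delta_0,\dots,Y_t=j,\Delta_t=k)=q_{jl}(k).$$

A *rule* specifies the distribution of each $\Delta_t$ as a function of $Y_0,\Delta_0,\dots,Y_t$. In the notation of Derman [8], $C$ is the class of all rules. The subclass $C'$ consists of the stationary rules, which choose $k$ in state $j$ with a fixed probability $D_{jk}$. Under such a rule the states form a Markov chain with transition matrix

$$p_{jl}=\sum_k D_{jk}\,q_{jl}(k).\tag{1.1}$$

The stationary rules that do not randomize form the finite class $C''$.

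Let $\tilde\Phi_T$ be the random vector whose $(j,k)$ component is the fraction of the times $t=0,\dots,T$ at which $(Y_t,\Delta_t)=(j,k)$. Let $\Phi_T^R(i)$ be its expectation under the rule $R$ when $Y_0=i$. For $R\in C'$ this expectation has a limit $\Phi^R(i)$, because the powers of a finite stochastic matrix converge in the Cesàro sense (Chung [4]).

Denote by $H(i)$, $H'(i)$, $H''(i)$ the sets of all limit points of $\Phi_T^R(i)$, as $T\to\infty$, with $R$ ranging over $C$, $C'$, $C''$ respectively. Let $\bar H'(i)$ be the closed convex hull of $H'(i)$, and let $\bar H''(i)$ be the convex hull of the finite set $H''(i)$. Our purpose is to give a short proof of the main theorem of [8].

THEOREM 1 (Derman). *For every initial state $i$:*

(a) $H(i)\subset\bar H'(i)=\bar H''(i)$.

(b) *If every rule in $C''$ yields an irreducible chain, then* $\bar H''(i)=H'(i)=H(i)=\bigcup_{j=0}^L H(j)$.

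The difficulty lies in (a), where nothing is assumed about the chains. By separation, one must show that for any rewards some rule in $C''$ attains the largest upper limit of the expected average reward. Derman approaches this through the optimality theorem of [6], a renewal construction and an artificial decision (see Section 4). For (b) he refers to [7]. Later treatments include Hordijk and Kallenberg [9] and Puterman [14], Section 8.9.

The simplest earlier route to this optimality statement that we know goes back to Blackwell [2]; see [14], Chapters 8 and 9, and, for a recent short account, Neyman [13], Lemmas 3 and 4. In its textbook form it has four steps:

1. Solve the discounted problem, and find one rule that is optimal for discount factors $\beta$ tending to 1.
2. Expand its value as $g/(1-\beta)+h+o(1)$, by means of the deviation matrix or of rationality in $\beta$.
3. Extract two nested optimality equations for $g$ and $h$, and add a large multiple of $g$ to $h$ so that the second holds, as an inequality, for every decision.
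4. Telescope along the process.

The proof below dispenses with steps 2 and 3, and uses no Abelian or Tauberian theorem in their place. We average the discounted optimality inequality against a limiting frequency vector. The discount then cancels exactly, so no expansion is needed and $h$ never appears. The same computation, read with equalities, gives the rule that attains the bound. Apart from the Cesàro convergence used in stating the theorem, part (a) requires only the contraction principle, compactness and separation in Euclidean space.

The ingredients have precedents. Keeping one rule along a sequence of discount factors is an idea of [2] and [6]. Davini, Fathi, Iturriaga and Zavidovique ([5], Proposition 3.1) integrate a discounted inequality against an invariant measure, in a deterministic setting. Renault and Venel [15] characterize the limit value as the least excessive function that dominates the reward on invariant measures, and these are the two properties of $g$ used below. Cannarsa, Gaubert, Mendico and Quincampoix ([3], Propositions 3.1 and 3.3) derive analogous properties directly for a cluster point of the discounted values. What we add is the observation that, in the finite model, both inequalities are tight on a single rule in $C''$, and that this alone proves (a). The argument for (b) is the standard one.

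The same lemma yields Derman's strong law. Let $\bar H''$ be the convex hull of $\bigcup_j H''(j)$.

THEOREM 2 (Derman). *Under any rule in $C$ and from any initial state, with probability one every limit point of $\tilde\Phi_T$ lies in $\bar H''$.*

**2. Proof of Theorem 1.** We regard vectors as functions of the pair $(j,k)$ and write $x\cdot w=\sum_{j,k}x(j,k)w(j,k)$. A function $u$ of the state is also regarded as a function of $(j,k)$ that ignores $k$. Put

$$(Qu)(j,k)=\sum_l q_{jl}(k)\,u(l).$$

Under any rule $R$, with $Y_0=i$,

$$\Phi_T^R(i)\cdot w=\frac1{T+1}\sum_{t=0}^T E\,w(Y_t,\Delta_t),\qquad E\,(Qu)(Y_t,\Delta_t)=E\,u(Y_{t+1}).\tag{2.1}$$

Let $B$ be the convex set of probability vectors $x$ such that $x\cdot Qu=x\cdot u$ for every function $u$ of the state. These are the balance equations of Manne [11].

LEMMA 1. $H(i)\subset B$.

PROOF. By (2.1),

$$\Phi_T^R(i)\cdot(Qu-u)=\frac{E\,u(Y_{T+1})-u(i)}{T+1}\to0.\qquad\blacksquare$$

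LEMMA 2. *For every vector $w$ there are a function $g$ of the state and a rule $R^*\in C''$ such that, for every $i$,*

$$x\cdot w\le x\cdot g\qquad\text{for } x\in B,\tag{2.2}$$

$$x\cdot g\le g(i)\qquad\text{for } x\in H(i),\tag{2.3}$$

*with equality in both when $x=\Phi^{R^*}(i)$.*

PROOF. Let $M=\max|w|$ and $0<\epsilon<1$, and consider the equation

$$v(j)=\max_k\,\{\epsilon\, w(j,k)+(1-\epsilon)(Qv)(j,k)\},\qquad j=0,\dots,L.$$

Its right side maps the cube $[-M,M]^{L+1}$ into itself and contracts the maximum norm by the factor $1-\epsilon$. So there is a solution $v_\epsilon$ in the cube. Let $a_\epsilon(j)$ be a maximizing $k$.

The cube is compact, and there are only finitely many maps from states to decisions. Hence, along some sequence $\epsilon\to0$, the map $a_\epsilon$ is a fixed map $a$ and $v_\epsilon$ tends to a limit $g$. Along this sequence, and in the limit, we have respectively

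$$\epsilon w+(1-\epsilon)Qv_\epsilon\le v_\epsilon,\qquad Qg\le g,\tag{2.4}$$

with equality in both at every pair $(j,a(j))$.

Take the inner product of the first inequality with $x\in B$. Since $x\cdot Qv_\epsilon=x\cdot v_\epsilon$, the result is $\epsilon\,x\cdot w\le\epsilon\,x\cdot v_\epsilon$. Dividing by $\epsilon$ and passing to the limit gives (2.2).

By the second inequality and (2.1), $E\,g(Y_t)$ is non-increasing under every rule $R$. Hence $\Phi_T^R(i)\cdot g\le g(i)$ for all $T$, which gives (2.3).

Finally, let $R^*$ choose $a(j)$ in state $j$. Under $R^*$ only the pairs $(j,a(j))$ occur, and the vector $\Phi^{R^*}(i)$, which is in $B$ by Lemma 1, vanishes at all other pairs. For this rule and this vector, every inequality in the last two paragraphs is therefore an equality. ∎

To prove (a), let $x\in H(i)$. By the two lemmas, for every $w$ there is an $R^*\in C''$ with

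$$x\cdot w\le x\cdot g\le g(i)=\Phi^{R^*}(i)\cdot w.\tag{2.5}$$

So no hyperplane strictly separates $x$ from the polytope $\bar H''(i)$, and $x\in\bar H''(i)$. Thus

$$H''(i)\subset H'(i)\subset H(i)\subset\bar H''(i),$$

and taking closed convex hulls gives $\bar H'(i)=\bar H''(i)$.

To prove (b), let $x\in B$. Factor it as $x(j,k)=m_jD_{jk}$, where $m$ and each row of $D$ are probability vectors; the row is arbitrary when $m_j=0$. Let $R\in C'$ be the rule given by $D$. Its matrix (1.1) is irreducible. Indeed, selecting in each state $j$ a decision with $D_{jk}>0$ gives a rule in $C''$ whose possible transitions are all possible under $R$.

Since $R$ is stationary, $\Phi^R(i)$ has components $m'_jD_{jk}$ for some probability vector $m'$. Both $x$ and $\Phi^R(i)$ are in $B$. Taking $u$ to be the indicator of each state in turn, we see that both $m$ and $m'$ are stationary distributions of (1.1). A finite irreducible chain has only one stationary distribution [4], so $x=\Phi^R(i)$. Therefore

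$$B\subset H'(i)\subset H(i)\subset\bar H''(i)\subset B,$$

where the last inclusion holds by Lemma 1 and the convexity of $B$. All these sets equal $B$, which does not depend on $i$. This completes the proof of Theorem 1. ∎

**3. Corollaries.** The optimality statements on which the argument of [8] is built, its Lemmas 1 and 3, now come out as consequences. Neither corollary below assumes irreducibility.

COROLLARY 1. *For every $w$ there are rules $R_*,R^*\in C''$ such that, for all $R\in C$ and all $i$,*

$$\Phi^{R_*}(i)\cdot w\le\liminf_{T\to\infty}\Phi_T^R(i)\cdot w\le\limsup_{T\to\infty}\Phi_T^R(i)\cdot w\le\Phi^{R^*}(i)\cdot w.$$

PROOF. By compactness, the lower and upper limits each have the form $x\cdot w$ with $x\in H(i)$. Apply (2.5) to $-w$ and to $w$, noting that the rule in Lemma 2 does not depend on $i$. ∎

COROLLARY 2. $B=\bar H''$.

PROOF. Lemma 1 and convexity give $\bar H''\subset B$. If $x\in B$, then for every $w$ Lemma 2 gives

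$$x\cdot w\le x\cdot g\le\max_j g(j)=\max_j\Phi^{R^*}(j)\cdot w.$$

By separation, $x\in\bar H''$. ∎

**4. A counter-example.** We did not reduce (a) to the case of a recurrent initial state, and the reduction used in [8] does not work as written. The proof of Lemma 3 there adds a decision that returns the system to its initial state at a large cost, and asserts that an optimal rule will never use it.

Take three states and one decision. From state 0 the system moves to 1 or 2 with equal probabilities, and these two states are absorbing. Let $w$ be 1 in state 1 and 0 elsewhere, so that the limiting average reward from state 0 is $\frac12$. Now add a decision leading to 0 with reward $-c$. The rule that uses it just in state 2 is absorbed in state 1 after one use on average. Its limiting average reward is 1, however large $c$ may be. Every rule that is optimal from state 0 therefore uses the added decision.

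The statement of Derman's lemma is unaffected, being contained in Corollary 1.

**5. Proof of Theorem 2.** By Corollary 2 it suffices to show that, with probability one, all limit points of $\tilde\Phi_T$ lie in $B$. This is the pathwise form of Lemma 1, and the argument is a familiar one; compare Altman and Shwartz [1] and Mannor and Tsitsiklis [12].

For a function $u$ of the state, put $\xi_t=u(Y_{t+1})-(Qu)(Y_t,\Delta_t)$. Then

$$\tilde\Phi_T\cdot(Qu-u)=\frac{u(Y_{T+1})-u(Y_0)}{T+1}-\frac1{T+1}\sum_{t=0}^T\xi_t.\tag{5.1}$$

The $\xi_t$ are uniformly bounded, and under every rule $E(\xi_t\mid Y_0,\Delta_0,\dots,Y_t,\Delta_t)=0$. The averages of uniformly bounded martingale differences tend to zero with probability one (Loève [10], p. 387). Hence, outside a single null set, (5.1) tends to zero for each of the $L+1$ indicators of states, and so by linearity for every $u$. Outside that set, every limit point of $\tilde\Phi_T$ is in $B=\bar H''$. ∎
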